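# Nearest Neighbor Performs Belief Propagation: Memory-Based Reasoning on Markov Trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rachlin, Kasif, Salzberg and Aha (1994) asked whether memory-based reasoning can be as effective as a probabilistic network, and how fast it converges compared with naive Bayes. We study both questions on the binary Markov tree with branching factor $b$, edge correlation $\lambda$ and $n$ observed leaves. When $b\lambda^4<1<b\lambda^2$, the $k$-nearest neighbor rule first guesses and then reproduces naive Bayes, along a learning curve that we determine exactly. For large $b$, it goes on to attain the accuracy of exact inference in the network, without ever constructing the network. This last transition occurs at $\exp(\Theta(n^\gamma))$ cases, where $\gamma=-\log_b(b\lambda^4)<1$. When $b$ is large and $b\lambda^4>1$, a number of cases independent of $n$ suffices for near-optimal accuracy. Throughout, the neighbors match the query on only about half of its features.

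## 1 INTRODUCTION

Data generated by a stochastic process can be classified by modelling the process and computing posterior probabilities. They can also be classified by memory-based reasoning (MBR), which stores cases and retrieves similar ones. Rachlin et al. (1994) asked whether the second approach can match the first. They compared the MBR system PEBLS with naive Bayes and with exact inference on Markov data. Their theorems concern the limit in which every instance has been seen, and they left convergence rates open.

The usual justification of MBR is that the nearest case eventually becomes almost identical to the query. With $n$ noisy features this takes exponentially many cases. We show that MBR can become optimal much earlier, for a different reason: selecting the most similar cases carries out belief propagation in the network that generated them.

We consider a tree-shaped network whose root is the class and whose leaves are the features. The class can be inferred better than by chance exactly when $b\lambda^2>1$. For the $k$-nearest neighbor rule with $m$ cases, where $m/k\to\infty$ and $\ln m=o(n)$, we find the following.

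- If $b\lambda^4<1$ and $k\ln(m/k)\ll n^\gamma$, the rule is no better than guessing.
- If $b\lambda^4<1$ and $\ln(m/k)\ll n^\gamma\ll k\ln(m/k)$, it makes the same predictions as naive Bayes. These are strictly suboptimal for $b\ge3$.
- If $b\lambda^4<1$ and $\ln(m/k)\gg n^\gamma$, the classes of the neighbors behave as independent samples from the exact posterior. Their vote is optimal as $k\to\infty$.
- If $b\lambda^4>1$, the same is true however slowly $m/k$ grows.

The first two statements hold for every $b$. We prove the last two for $b\lambda^2\ge1+\varepsilon$, $\lambda\le1-\varepsilon$ and $b\ge b_0(\varepsilon)$, where $\varepsilon>0$ is arbitrary.

Section 2 describes the network and the classifiers. Section 3 shows that belief propagation recovers the exact posterior even when it gives its evidence almost no weight. Section 4 proves that nearest neighbor performs this computation, and derives the learning curve.

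## 2 DESCRIPTIONS AND RELATED WORK

The network is a complete $b$-ary tree of height $L$ with a spin $\pm1$ at each vertex. The root spin $\sigma$ is uniform and is the class. Every other vertex independently copies its parent with probability $(1+\lambda)/2$. The features $x$ are the $n=b^L$ leaf spins. We fix $b\ge2$ and $0<\lambda<1$, put $\Lambda=b\lambda^2$, and let $L\to\infty$.

If $\Lambda\le1$, no classifier beats guessing in the limit (Bleher, Ruiz, & Zagrebnov, 1995; Evans, Kenyon, Peres, & Schulman, 2000). We assume throughout that $\Lambda>1$ and $b\lambda^4\ne1$. Note that $b\lambda^4=\Lambda^2/b$.

Naive Bayes predicts the sign of $W_L=(b\lambda)^{-L}\sum_i x_i$. Given $\sigma=1$, this is a martingale with mean 1 and second moment $1+(1-\lambda^2)\sum_{i=1}^L\Lambda^{-i}$. It converges almost surely and in mean square to a limit $W$ (Kesten & Stigum, 1966).

The optimal classifier predicts the sign of $X^*_L=E[\sigma\mid x]$. Belief propagation (Pearl, 1988) computes it from $X^*_v=x_v$ at the leaves by the recursion
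$$X^*_v=\tanh\sum_{w\text{ child of }v}\operatorname{artanh}(\lambda X^*_w).\tag{1}$$

PEBLS (Cost & Salzberg, 1993) uses the modified value difference metric (MVDM). With exact class frequencies, its distance between $x$ and a stored case $x'$ is $\lambda^L(n-S)$, where $S=\sum_i x_ix'_i$. In this network it is therefore proportional to the overlap metric. The $k$-nearest neighbor rule ($k$-NN) stores $m$ independent cases and takes a majority vote among the $k$ with the largest $S$. All ties are broken at random. Section 4.3 comments on estimated frequencies.

These neighbors are far from the query. Given the spins of a stored case at height $j$, $S$ is a sum of independent terms bounded by $b^j$, and its mean is at most $n\lambda^j$ in absolute value. Hoeffding's inequality and a union bound, followed by $j\to\infty$, show that if $\ln m=o(n)$, then with high probability every stored case matches the query on a fraction $1/2+o(1)$ of the features.

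Classical analyses of nearest neighbor (Cover & Hart, 1967; Chaudhuri & Dasgupta, 2014) obtain optimality from shrinking neighborhoods or from smoothness of the posterior. Concentration of distances is often taken to make neighbors uninformative (Beyer, Goldstein, Ramakrishnan, & Shaft, 1999), although well separated classes can still be recognized (Hall, Marron, & Neeman, 2005). Yang and Zhang (2025) exhibit nearest neighbor learning curves with several phases. On Markov trees, Koehler and Mossel (2022) prove lower bounds for kernel regression for certain channels below the Kesten–Stigum threshold, and Garnier-Brun, Kulka and Lucibello (2026) study linear classifiers. We know of no earlier determination of the nearest neighbor learning curve in this model.

Our proof draws on two lines of work. The first is exponential tilting (Bahadur & Rao, 1960), which is known to describe the best match in an exponentially large random codebook (Zamir & Rose, 2001; Dembo & Kontoyiannis, 2002). The second is robust reconstruction. Mossel, Neeman and Sly (2016) showed by a contraction argument that, for large $\Lambda$, noise at the leaves does not reduce the limiting accuracy of belief propagation. Yu and Polyanskiy (2024) extended this to all $\Lambda$. Those theorems concern messages that are true posterior probabilities, and the messages that arise here are not. The function $\varphi$ of Section 3.2 and its fixed point are known from the large-degree limit of that problem and of block models (Mossel & Xu, 2016; Deshpande, Abbe, & Montanari, 2017).

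## 3 BELIEF PROPAGATION WITH WEAK EVIDENCE

In this section we run belief propagation with a small weight $h>0$ on each feature. Let $F(r)=\operatorname{artanh}(\lambda\tanh r)$, and define
$$R_v=hx_v\ \text{ at a leaf},\qquad R_v=\sum_{w\text{ child of }v}F(R_w),\qquad X_v=\tanh R_v,\qquad D_v=\frac{\partial R_v}{\partial h}.$$
Thus $X$ satisfies recursion (1), with different leaf values. Differentiation gives $0<F'\le\lambda$ and $|F'(r)-\lambda|\le\lambda|r|$.

A subscript $j$ denotes a vertex of height $j$. All these quantities are odd functions of the leaves below the vertex. For such a function $Y$, we compute $EY$ and $\|Y\|_p$ with the spin of the vertex set to $+1$, and write $\|Y\|$ for $\|Y\|_2$. The values of $Y$ at the $b$ children of a $+1$ vertex have the form $s_iY^{(i)}$. Here the $Y^{(i)}$ are independent copies of $Y$, and the $s_i$ are independent signs of mean $\lambda$. We have
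$$EY=E[YX^*_j],\qquad\text{and}\qquad EY\ge0\ \text{ if $Y$ is also increasing.}\tag{2}$$
The first fact follows from the definition of $X_j^*$. The second follows by monotonically coupling the trees with top spins $+1$ and $-1$.

Unless stated otherwise, $C$ and $c$ are positive constants depending only on $b$ and $\lambda$.

### 3.1 THE LINEAR RANGE

Weak evidence is amplified by a factor $\Lambda$ at each level. While it remains weak, it is proportional to the naive Bayes score.

**Lemma 1** *Let $\theta=h\Lambda^j\le1$. Then*
$$\|D_j\|_4\le C\Lambda^j,\quad \|R_j\|_4\le C\theta,\quad \|D_j-\Lambda^jW_j\|\le C\theta\Lambda^j,\quad \|R_j-\theta W_j\|\le C\theta^2 .$$
*Moreover, $EX_j^2\le\theta/4\le EX_j$ whenever $\theta\le\theta_1$, where $\theta_1>0$ is a continuous function of $\Lambda$ alone.*

**Proof:** Put $K^2=4\Lambda/(\Lambda-1)$ and $\theta_1=\min(1,\Lambda-1)/(4K^2)$. Since $D_{j+1}$ is a sum of $b$ independent copies of $sF'(R_j)D_j$,
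$$|ED_{j+1}-\Lambda ED_j|\le\Lambda\|R_j\|\|D_j\|,\qquad \|D_{j+1}\|^2\le(ED_{j+1})^2+\Lambda\|D_j\|^2.\tag{3}$$

We show by induction that $\|D_j\|\le K\Lambda^j$ whenever $\theta\le\theta_1$, starting from $D_0=1$. Integrating over $h$ gives $\|R_i\|\le Kh\Lambda^i$ for $i<j$. The first inequality in (3) then gives
$$|\Lambda^{-j}ED_j-1|\le K^2\theta/(\Lambda-1)\le1/2 .$$
The second gives $\Lambda^{-2j}\|D_j\|^2\le9/4+K^2/\Lambda\le K^2$, which completes the induction.

It follows that $ER_j\ge\theta/2$ and $ER_j^2\le K^2\theta^2\le\theta/4$. Since $|\tanh r-r|\le r^2$, this proves the last assertion. Only boundedly many further levels have $\theta\le1$, and each multiplies $\|D_j\|$ by at most $b$. So $\|D_j\|\le C\Lambda^j$ for all $\theta\le1$.

A sum of $b$ independent copies of a variable $y$ has fourth moment at most $b\|y\|_4^4+C\|y\|\|y\|_4^3$. Hence $z_j=\Lambda^{-j}\|D_j\|_4$ satisfies $z_{j+1}^4\le z_j^4/(b\Lambda^2)+Cz_j^3$, and so it is bounded. Integration bounds $\|R_j\|_4$.

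Finally, let $\Delta_j=D_j-\Lambda^jW_j$, so that $\Delta_0=0$. By (3), $|E\Delta_j|\le Ch\Lambda^{2j}$. Separating mean and variance,
$$\|\Delta_{j+1}\|\le|E\Delta_{j+1}|+\sqrt\Lambda\,\big(\|\Delta_j\|+\|R_j\|_4\|D_j\|_4\big)\le\sqrt\Lambda\,\|\Delta_j\|+Ch\Lambda^{2j}.$$
Thus $\|\Delta_j\|\le Ch\Lambda^{2j}$. Integration gives the remaining bound. □

### 3.2 RECOVERING THE EXACT POSTERIOR

The linear range ends at height $J=\lfloor\log_\Lambda(1/h)\rfloor$. Above this height, the recursion corrects the error made by starting with the wrong weights.

**Theorem 1** *For every $\varepsilon>0$ there is a $b_0$ with the following property. If $b\ge b_0$, $\Lambda\ge1+\varepsilon$ and $\lambda\le1-\varepsilon$, then there is a $\rho<1$ such that, for all sufficiently small $h$ and all $j\ge J$,*
$$\|X_j-X_j^*\|+h\|D_j\|\le C\rho^{\,j-J}.$$

**Proof:** One step of the recursion sends an odd function $X$ to $X'=\tanh\sum_i y_i$, where $y_i=s_i\operatorname{artanh}(\lambda X^{(i)})$. Its derivative in an odd direction $U$ is
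$$U'=\operatorname{sech}^2\Big(\sum_i y_i\Big)\sum_i\xi_i,\qquad \xi_i=\frac{\lambda s_iU^{(i)}}{1-\lambda^2(X^{(i)})^2}.$$

It suffices to find a height $j_2=J+O(1)$ such that, for every $j\ge j_2$, we have $\|U'\|\le\rho\|U\|$ at each point of the segment from $X_j$ to $X_j^*$. Then $X_j-X_j^*$ contracts, and so does $U_j=h\,\partial X_j/\partial h$. Lemma 1 and $\|D_{j+1}\|\le b\|D_j\|$ bound $\|U_j\|\le h\|D_j\|$ up to height $j_2$. After that we use $h\|D_{j+1}\|\le C\|U_j\|$.

Write $a=EX$ and $q=EX^2$, and let $a',q'$ be the corresponding moments of $X'$. Let $j_1=J+O(1)$ be the last height with $h\Lambda^{j_1}\le\theta_1$. By Lemma 1, at this height
$$a\ge\theta_1/(4\Lambda),\qquad q\le a.\tag{4}$$

*Case 1: $\Lambda$ exceeds a sufficiently large constant $\Lambda_1(\varepsilon)$.* Let $X$ be odd and increasing. Then $|y_i|\le\lambda|X^{(i)}|/\varepsilon$. Applying (2) to $\operatorname{artanh}(\lambda X)-\lambda X$ gives $Ey_i\ge\lambda^2a$.

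Suppose $a>0$ and $q\le2a^2$, as holds at the leaves for both $X$ and $X^*$. Then $\sum y_i$ has mean $M\ge\Lambda a$ and variance at most $2M^2/(\Lambda\varepsilon^2)$. Concavity of $\tanh$ on $[0,\infty)$ gives, for every real $r$,
$$|\tanh r-\tanh M|\le2\,|r/M-1|\tanh M .$$
So $\|X'-\tanh M\|\le0.1\tanh M$ for large $\Lambda$. Hence $q'\le2a'^2$ and $a'\ge0.9\tanh(\Lambda a)\ge\min(2a,1/2)$. It follows that $EX_j^*\ge1/2$ for all $j$. By (4), also $EX_j\ge1/2$ from some height $j_2=J+O(1)$ onward.

Every point $X$ of the segment is then increasing and has $a\ge1/2$. With $\beta=\varepsilon^2/4$ we obtain
$$Ee^{-\beta y_i}\le1-\beta\lambda^2/4,\quad E[\xi_i^2e^{-\beta y_i}]\le C_\varepsilon\lambda^2\|U\|^2,\quad |E[\xi_ie^{-\beta y_i}]|\le C_\varepsilon\lambda^2\|U\| .$$
The last bound uses $Es_i=\lambda$ and $|e^{-\beta y_i}-1|\le\lambda$. Since $\operatorname{sech}^4r\le16e^{-\beta r}$, expanding the square gives
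$$\|U'\|^2\le C_\varepsilon(\Lambda+\Lambda^2)e^{-\beta\Lambda/4}\|U\|^2 .$$
This is a contraction for large $\Lambda$.

*Case 2: $1+\varepsilon\le\Lambda\le\Lambda_1$.* By compactness, it suffices to treat all large $b$ along a sequence on which $\Lambda$ converges. We use the limiting $\Lambda$ in the Gaussian formulas below. Here $\lambda\to0$, and $o(1)$ is uniform in $X$, $U$ and the height.

Each $y_i$ is $O(\lambda)$, with mean $\lambda^2a+O(\lambda^4)$ and variance $\lambda^2q+O(\lambda^4)$. Let $G_{a,q}$ be normal with mean $\Lambda a$ and variance $\Lambda q$. Replacing the summands one at a time by normal variables gives $Ef(\sum y_i)=Ef(G_{a,q})+o(1)$ for every $f$ with three bounded derivatives. Up to $o(1)$, the moments therefore follow the continuous map
$$\Gamma(a,q)=(E\tanh G_{a,q},\ E\tanh^2G_{a,q}).$$
Comparing the normal density at $r$ and $-r$ shows that, for odd $f$ and $q>0$,
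$$Ef(G_{a,q})=E[f(G_{a,q})\tanh(aG_{a,q}/q)].\tag{5}$$

First consider $G=G_{a,a}$ with $a>0$. Put $\varphi(a)=E\tanh G=E\tanh^2G$ and $\omega=\operatorname{sech}^4$. Gaussian integration by parts and (5) give $\varphi'(a)=\Lambda E\omega(G)$. The odd function $f(r)=\operatorname{sech}r\int_0^r\operatorname{sech}^3$ satisfies $f'+f\tanh=\omega$, and $rf(r)<\tanh^2r$ for $r\ne0$. Hence
$$a\varphi'(a)=\Lambda a\,E[f'(G)+f(G)]=E[Gf(G)]<\varphi(a).\tag{6}$$
So $\varphi$ is increasing and $\varphi(a)/a$ decreases strictly from $\Lambda$ to 0. Thus $\varphi$ has a unique positive fixed point $a_\infty$, which attracts every positive starting value.

Now let $0<q\le a$ and $(\tilde a,\tilde q)=\Gamma(a,q)$. Then
$$\varphi(q)\le\tilde q\le\tilde a\le\tilde a^2/\tilde q\le\varphi(a^2/q).$$
The first inequality holds because $|G_{a,q}|$ is stochastically larger than $|G_{q,q}|$. The second follows from (5) and implies the third. The fourth follows from (5) and Cauchy–Schwarz.

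One step of $\Gamma$ from any point satisfying (4) gives $q\le a$ and $a^2/q\le1$, with $q$ bounded below. The orbit is then trapped between two orbits of $\varphi$, so it converges to $(a_\infty,a_\infty)$, uniformly in the starting point.

Put $a_j^*=EX_j^*=E(X_j^*)^2$, so that $a^*_{j+1}=\varphi(a_j^*)+o(1)$. By (2), $\|X_j-X_j^*\|^2=q-2a+a_j^*$. Given $\delta>0$, we can therefore choose $j_2=j_1+O(1)$ such that, for large $b$,
$$\|X_{j_2}-X_{j_2}^*\|\le\delta,\qquad |a_j^*-a_\infty|\le\delta\ \text{ for all }j\ge j_2 .$$

It remains to prove contraction at every $X$ with $\|X-X_j^*\|\le\delta$, since $X_j$ then stays in this ball. Let $\|U\|=1$ and $u=EU$. By (2), $E[UX]=u+O(\delta)$ and $u^2\le a_\infty+\delta$. If $f$ and its first two derivatives are bounded, Taylor expansion gives
$$E[\xi_if(r+y_i)]=\lambda^2\big(uf(r)+E[UX]f'(r)\big)+O(\lambda^3).$$
We apply this twice to the second term of
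$$\|U'\|^2=bE\big[\xi_1^2\,\omega(\textstyle\sum y_i)\big]+b(b-1)E\big[\xi_1\xi_2\,\omega(\textstyle\sum y_i)\big],$$
using it for $\omega,\omega',\omega''$ in the first application. In the first term we drop $y_1$ from the sum, at a cost of $o(1)$. With $G=G_{a_\infty,a_\infty}$ the result is
$$\|U'\|^2=\Lambda E\omega(G)+\Lambda^2u^2E(\omega+2\omega'+\omega'')(G)+O(\delta)+o(1).$$
For $\nu=\Lambda a_\infty$, integration by parts gives $E[G^2\omega(G)]=\nu E\omega(G)+\nu^2E(\omega+2\omega'+\omega'')(G)$. Therefore
$$\|U'\|^2=\Big(1-\frac{u^2}{a_\infty}\Big)\varphi'(a_\infty)+\frac{u^2}{a_\infty}\cdot\frac{E[G^2\omega(G)]}{E\tanh^2G}+O(\delta)+o(1).$$
Up to the error terms, this is a convex combination of two numbers below 1. The first is below 1 by (6), and the second because $r^2\omega(r)<\tanh^2r$ for $r\neq0$. Choosing $\delta$ small and then $b$ large completes the proof. □

## 4 ANALYSIS

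We now turn to the memory-based classifier, with two questions:

- What does the vote of the nearest neighbors compute?
- How many cases does it need to match naive Bayes, and to match exact inference?

Throughout, $I=\ln(m/k)$ satisfies $I\to\infty$ and $I=o(n)$. We write $O_P$ and $o_P$ for bounds in probability.

### 4.1 NEAREST NEIGHBOR AS BELIEF PROPAGATION

Fix the query $x$ and write $\sigma'_v$ for the spins of a stored case, with $\sigma'$ its class. Let $\psi(h)=\ln E[e^{hS}\mid x]$, and let $P_h$ be the law of the case reweighted by $e^{hS-\psi(h)}$. Let $S_v$ be the contribution to $S$ of the leaves below $v$. By induction,
$$E[e^{hS_v}\mid x,\ \sigma'_v=\pm1]=\exp\Big(\pm R_v+\sum_{w\text{ strictly below }v}g(R_w)\Big),$$
where $g(r)=\frac12\ln(\cosh^2r-\lambda^2\sinh^2r)$. Hence $\psi=\sum_vg(R_v)$, with $g$ read as $\ln\cosh$ at the root. Both versions of $g$ are even, vanish at 0, and satisfy $|g'(r)|\le\min(1,|r|)$.

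Under $P_h$ the spins again form a Markov tree, and $\sigma'$ has mean $X_L$. Given a parent spin $\tau$, the spin $\sigma'_v$ has mean $(\lambda\tau+X_v)/(1+\lambda\tau X_v)$ and variance at least $(1-\lambda^2)(1-X_v^2)/4$. Let $\eta_v$ be $\sigma'_v$ minus this mean, with $\eta=\sigma'-X_L$ at the root.

Differentiating the display in $h$ shows that the conditional mean of $S_v$ under $P_h$ is $D_v\sigma'_v$ plus a constant. Revealing the spins from the top therefore gives the martingale decomposition
$$S-\psi'(h)=\sum_vD_v\eta_v.\tag{7}$$

We will also use a coupling. Run the tree below $v$ from both values of $\sigma'_v$, coupling each step maximally. A disagreement passes to a child $w$ with probability $F'(R_w)\le\lambda$. The differences of corresponding terms in (7) are orthogonal, and below $v$ they vanish when the parents agree. So the two versions of $S_v$ satisfy
$$E_h(S_v^+-S_v^-)^2\le Ce_v^2,\qquad e_v^2=\sum_{w\text{ at or below }v}\lambda^{\operatorname{dist}(v,w)}D_w^2 .\tag{8}$$
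The same bound holds if the leaf terms are omitted from (7).

Finally, put $I_x(h)=h\psi'(h)-\psi(h)=\int_0^hu\psi''(u)\,du$. We define a deterministic weight $h$ by
$$E\,I_x(h)=I.$$
The leaf terms of (7) give $\psi''\ge cn$ on $[0,1]$. Thus $h$ exists for large $L$, satisfies $ch^2n\le I$, and tends to 0.

To break ties, let $\tilde S$ be $S$ plus an independent variable uniform on $(-1,1)$. Let $z^*$ be the $(k+1)$st largest value of $\tilde S$ in memory. Given $x$ and $z^*$, the classes of the $k$ neighbors, listed in random order, are independent. Their common mean $B$ is the value of $E[\sigma'\mid x,\ \tilde S>z]$ at $z=z^*$.

**Theorem 2** *Suppose that $h\Lambda^L\le1$, or that $b$ and $\lambda$ satisfy the hypotheses of Theorem 1. Then $B=X_L+o_P(1)$. If $b\lambda^4<1$ and $h\Lambda^L\le1$, then $B=X_L+o_P(h\Lambda^L)$.*

**Proof:** *Step 1: scales.* Lemma 1, Theorem 1 and the boundedness of $F$ give, for $j\le L$,
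$$\|D_j\|\le C\Lambda^{\min(j,J)},\qquad\|R_j\|\le Ch\Lambda^{\min(j,J)}.$$
Put $V=\sum_{j=0}^Lb^{L-j}\Lambda^{2\min(j,J)}$, so that $\sum_vD_v^2=O_P(V)$. From $I_x=\sum_v\big(hg'(R_v)D_v-g(R_v)\big)$ we get
$$I\le Ch^2V,\tag{9}$$
and hence $h\sqrt V\to\infty$. If $\Lambda^2<b$, then $V\asymp n$. If $\Lambda^2>b$, then both $J$ and $L-J$ tend to infinity, and $h^2V\asymp b^{L-J}$.

The terms of $I_x$ at a given height are even functions of disjoint subtrees. They depend on disjoint sets of edge signs, and so are independent. The standard deviation of $I_x$ is therefore at most $\sum_jb^{(L-j)/2}(h\|D_j\|+\|R_j\|)$. Summing the geometric series gives
$$I_x=I+O_P(h\sqrt V).\tag{10}$$
In both cases each fixed depth contributes a vanishing fraction of $V$. So (8), applied at the root, gives $E_h(S^+-S^-)^2=o_P(V)$.

*Step 2: removing the reweighting.* Let $f(y)$ be $e^{-hy}$ times the probability that $y$ plus the tie-breaker is positive. Then $f$ has bounded total variation, $h\int f\to1$, and $h\int|y|f(y)\,dy=O(1/h)$. Define
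$$N_\pm(z)=h\sqrt V\,E_h[f(S-z)\mid\sigma'=\pm1].$$
By the definition of $P_h$,
$$P(\sigma'=\pm1,\ \tilde S>z\mid x)=\frac{e^{\psi-hz}}{h\sqrt V}\cdot\frac{1\pm X_L}{2}\,N_\pm(z).\tag{11}$$

We claim that for each fixed $K$, uniformly over $|z-\psi'|\le K\sqrt V$,
$$N_+(z)-N_-(z)=o_P(1),\qquad\ln N_\pm(z)=O_P(1).\tag{12}$$
Suppose this holds. By (10) and (11), at $z=\psi'\pm K\sqrt V$ we have
$$\ln P(\tilde S>z\mid x)=-I+h\sqrt V\,\big(\mp K+O_P(1)\big),$$
where the $O_P(1)$ term is independent of $K$ up to $o_P(1)$. The tail probability at $z^*$ is the $(k+1)$st smallest of $m$ uniform variables, so its logarithm is $-I+O_P(1)$. Hence $z^*=\psi'+O_P(\sqrt V)$. Now (11) gives
$$B=X_L+O_P\big(|N_+(z^*)-N_-(z^*)|\big),\tag{13}$$
which proves the first assertion.

*Step 3: proof of (12).* We use the Berry–Esseen inequality. It bounds the distance between the distribution function of an independent sum and that of the matching normal law by $T/\kappa^{3/2}$. Here $\kappa$ is the variance and $T$ is the sum of the third absolute central moments.

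Condition on the spins at heights $j$ and above. Then $S$ is an independent sum, with some mean $\mu$ and variance $\kappa\le\sum_vD_v^2$.

If $\Lambda^2<b$, take $j=1$ and use the leaves as summands. Then $\kappa=(1-\lambda^2)n(1+O(h))$. The Berry–Esseen error, multiplied by $h\sqrt V$, is $O(h)$.

If $\Lambda^2>b$, take $j=J-\ell$ for a large constant $\ell$, and use the $S_v$ at height $j$ as summands. For all values of the conditioned spins, $\kappa\ge c\sum_wD_w^2(1-X_w^2)$, where $w$ ranges over height $j-1$. These terms are independent. By Lemma 1 and the first two moments of $W_{j-1}$, each exceeds $c\Lambda^{2j}$ with probability at least $c$. So $\kappa\ge cb^{L-j}\Lambda^{2j}$ with high probability.

By (7) and Azuma's inequality, the third absolute central moment of $S_v$ is at most $C(\sum_{w\text{ below }v}D_w^2)^{3/2}$. Its expectation over $x$ is at most $C\Lambda^{3j}$, by Minkowski's inequality and the fourth-moment bound of Lemma 1. The Berry–Esseen error is thus $O_P(b^{-(L-j)/2})$. Multiplied by $h\sqrt V$ it is $O_P(b^{-\ell/2})$, with constants independent of $\ell$.

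In either case, replace each conditional law by the matching normal law. Let $p^\pm$ be the resulting density for $(S-\psi')/\sqrt V$ given $\sigma'=\pm1$. For fixed $\ell$, with high probability $\kappa/V$ is bounded below, so $p^\pm$ are bounded and Lipschitz with constants independent of $L$. On compact sets they are bounded below in probability, because $\kappa$ and the conditional mean square of $\mu-\psi'$ are $O_P(V)$. By the properties of $f$, uniformly in $z$,
$$N_\pm(z)=p^\pm\big((z-\psi')/\sqrt V\big)+o_P(1)+O_P(b^{-\ell/2}),\tag{14}$$
where the last term is absent if $\Lambda^2<b$.

The Berry–Esseen errors vanish, and $S^+-S^-=o_P(\sqrt V)$. So the distribution functions of these densities, for either sign and any two fixed values of $\ell$, agree up to $o_P(1)$. Since the densities are Lipschitz, they too agree uniformly up to $o_P(1)$. Letting $\ell\to\infty$ after $L\to\infty$, we see that both $N_+$ and $N_-$ are within $o_P(1)$ of a single such density. This proves (12).

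*Step 4: the finer estimate.* Let $\Lambda^2<b$ and $h\Lambda^L\le1$. Replacing $\kappa$ by $(1-\lambda^2)n$ in Step 3 changes $N_\pm$ by $O(h)$. Hence, with $Z$ standard normal,
$$N_\pm(z)=E_hH(\mu^\pm)+O(h),\qquad H(y)=h\sqrt V\,Ef\big(y-z+\sqrt{(1-\lambda^2)n}\,Z\big).$$
Here $\mu^\pm$ are the coupled versions of $\mu$, which is given by (7) without the leaf terms. Uniformly in $z$, we have $|H'|\le C/\sqrt n$ and $|H''|\le C/n$.

Write $\mu^+-\mu^-=2D_L+\sum_vd_v$, where $d_v=D_v(\eta_v^+-\eta_v^-)$ and $v$ ranges over internal vertices other than the root. Condition on both copies outside the subtree of $v$. Then $d_v$ has mean zero, satisfies $|d_v|\le4|D_v|$, and vanishes unless the parents disagree. Given also the two spins at $v$, the mean of $H'(\mu^-)$ depends only on the spin of the minus copy. By (8), it varies with that spin by at most $Ce_v/n$. Since $|D_v|\le e_v$,
$$|E_h[d_vH'(\mu^-)]|\le C\lambda^{\operatorname{depth}(v)}e_v^2/n .$$
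Taylor expansion at $\mu^-$, with (8) bounding the remainder, gives
$$|N_+(z)-N_-(z)|\le C\Big(h+\frac{|D_L|}{\sqrt n}+\frac1n\sum_v\lambda^{\operatorname{depth}(v)}e_v^2\Big),$$
where the sum now includes the root.

Let $M=\max(b\lambda,\Lambda^2)$. At height $j$ we have $Ee_v^2\le C(j+1)M^j$, so the sum has expectation at most $CL^2M^L$. The conditions $1<\Lambda<\sqrt b$ imply $M<\Lambda\sqrt b$. The whole bound is therefore $O_P(h+\Lambda^L/\sqrt n)$. This is $o_P(h\Lambda^L)$ because $h\sqrt n\to\infty$, and (13) finishes the proof. □

The theorem says that retrieval from memory acts as belief propagation with weight $h$ on each feature. A larger memory corresponds to a larger weight.

### 4.2 FROM GUESSING TO NAIVE BAYES

Suppose $b\lambda^4<1$. The learning curve is governed by the quantity
$$Q=\frac{1-\lambda^4}{1-b\lambda^4}\,n^\gamma,\qquad\gamma=-\log_b(b\lambda^4)\in(0,1).$$
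Let $\Phi$ denote the standard normal distribution function.

**Theorem 3** *Let $b\lambda^4<1$, $I=o(Q)$, and $kI/Q\to t\in[0,\infty]$.*

*(a) If $t<\infty$, the accuracy of $k$-NN tends to $E\,\Phi(\sqrt{2t}\,W)$. In particular, it tends to $1/2$ if $t=0$.*

*(b) If $t=\infty$, then $k$-NN and naive Bayes agree with probability tending to 1.*

*(c) If $b\ge3$, the limiting accuracy is strictly below the optimum for every $t$.*

**Proof:** We have $n^\gamma=n/\Lambda^{2L}$, so $ch^2n\le I$ implies $h\Lambda^L\to0$. By Lemma 1, a term of $I_x/h^2$ at height $j$ has expectation at most $C\Lambda^{2j}$ in absolute value. For fixed $j$ this expectation tends to $\frac12(1-\lambda^2)\Lambda^{2j}EW_j^2$. By dominated convergence,
$$\frac{2I}{h^2n}\to(1-\lambda^2)\sum_{j\ge0}(b\lambda^4)^jEW_j^2=\frac{1-\lambda^4}{1-b\lambda^4}.$$
Thus $h\Lambda^L\sim\sqrt{2I/Q}$, and Theorem 2 and Lemma 1 give
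$$B=\sqrt{2I/Q}\,\big(W_L+o_P(1)\big).$$
As $B\to0$, a majority of $k$ independent signs of mean $B$ is positive with probability $\Phi(B\sqrt k)+o(1)$, uniformly in $k$. This proves (a). It also proves (b), provided that $W$ has no atoms.

To check this, recall that $W$ is distributed as $(b\lambda)^{-1}\sum_is_iW^{(i)}$. The essential supremum of $|W|$ therefore equals itself divided by $\lambda$, so $W$ is unbounded. Suppose the largest atom of $W$ has mass $p>0$. Every atom of $sW$ has mass at most $p$. So a sum of two or more copies can have an atom of mass $p$ only if $sW$ takes finitely many values, which is a contradiction.

For (c), work on the infinite tree, where the backward martingale $X_L^*$ has a limit $X^*$. By (2), $E[WX^*]=1$, so $X^*$ is not identically zero. The limiting excess error is the expectation of $|X^*|$ on the event that the prediction differs from the sign of $X^*$. If $t<\infty$, both predictions have positive conditional probability, so the excess is positive.

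If $t=\infty$, let $y>0$ be the essential supremum of $\operatorname{artanh}(\lambda|X^*|)$. With positive probability, children $2,\dots,b$ of the root each contribute less than $-2y/3$ to the sum in (1), while the first child has a score large enough to make $W>0$. For $b\ge3$ this event has $X^*<0<W$. □

Taking $k=1$ shows that a single nearest neighbor merely guesses when $\ln m=o(n^\gamma)$. This is sharp for every $b$. If $\ln m=c'Q$ for a sufficiently small constant $c'>0$, then $ch^2n\le I$ and (9) place $h\Lambda^L$ between a positive constant and $\theta_1$. Theorem 2 and Lemma 1 then give an accuracy of at least $1/2+h\Lambda^L/8-o(1)$.

### 4.3 FROM NAIVE BAYES TO EXACT INFERENCE

With a larger memory, the linear range ends well below the root and Theorem 1 takes effect.

**Theorem 4** *Let $b\ge b_0(\varepsilon)$, $b\lambda^2\ge1+\varepsilon$ and $\lambda\le1-\varepsilon$. Suppose either that $b\lambda^4>1$, or that $b\lambda^4<1$ and $I/Q\to\infty$. Then $E|B-X_L^*|\to0$. Consequently:*

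*(a) if $k\to\infty$, the error of $k$-NN exceeds that of exact inference by $o(1)$;*

*(b) if $k=1$, the error is $\frac12E[1-(X_L^*)^2]+o(1)$, asymptotically the same as with an infinite memory.*

**Proof:** By (9), $I\le Ch^2\max(n,\Lambda^{2L})$. Under either hypothesis this forces $h\Lambda^L\to\infty$, that is, $L-J\to\infty$. Theorem 1 gives $\|X_L-X_L^*\|\to0$, and Theorem 2 gives $B-X_L=o_P(1)$. All these variables are bounded, so $E|B-X_L^*|\to0$.

Let $\hat B$ be the average class of the $k$ neighbors. The excess error of the vote is at most
$$E|\hat B-X_L^*|\le k^{-1/2}+E|B-X_L^*|,$$
which proves (a). For $k=1$ the error is $\frac12(1-E[X_L^*B])$, which proves (b). □

For these networks, $b\lambda^4=1$ is the threshold for the curse of dimensionality. Below it, Theorems 3 and 4 show that $k$-NN becomes optimal on the scale $\ln m\asymp n^\gamma$. Above it, for every $\delta>0$ there are fixed $m$ and $k$ that come within $\delta$ of the optimum for all large $n$. Otherwise we could take $k=\lfloor\sqrt m\rfloor$ and let $n$ grow rapidly with $m$, contradicting Theorem 4.

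For $k=1$ and $m\ge n^4$, the conclusions also hold when the MVDM is estimated from the stored cases, as in PEBLS. Since $\lambda^{-L}\le\sqrt n$, Hoeffding's inequality bounds the total relative error of the $n$ feature weights by $O_P(\sqrt{n^3\ln n/m})=o_P(1)$. Estimation therefore affects only ties. By (11) and (14), moving the threshold by 2 near $z^*$ changes the tail probability by a factor $1+o_P(1)$. The ratio of the two smallest tail probabilities in memory is uniform on $(0,1)$, so with high probability the nearest case is not tied.

## 5 CONCLUSION

On Markov trees, naive Bayes and exact inference are two stages in the learning curve of a single memory-based classifier. The classifier reaches optimal accuracy while every stored case still disagrees with the query on about half of the features. It can thus be as accurate as the probabilistic network itself. The number of cases it needs is independent of the dimension when $b\lambda^4>1$, and is of order $\exp(\Theta(n^\gamma))$ when $b\lambda^4<1$.

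Our proof of optimality requires a large branching factor. This restriction enters only through Theorem 1, and we have not removed it. We have also not treated the boundary $b\lambda^4=1$, or larger alphabets and asymmetric networks, where the MVDM can differ from the overlap metric.
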